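# Stationary and Adversarial Partial Monitoring: Rustichini's Regret with Infinitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite partial monitoring game, the minimax Rustichini regret has the same exponent against stationary adversaries as against arbitrary oblivious ones. We study what remains of this principle with $k$ actions and an arbitrary outcome set. If the stationary regret is $O(n^{1-1/\lambda})$, then the oblivious regret is $\tilde O(n^{1-1/(2\lambda+k)})$. Both terms of $2\lambda+k$ are needed. For every $k\ge14$ there is a game with stationary regret $\tilde O(\sqrt n)$ and oblivious regret at least $n^{1-6/k-o(1)}$. For every $k\ge 14$ and $\lambda\ge2$ there is a game with stationary regret $\tilde O(n^{1-1/\lambda})$ and oblivious regret $\Omega(n^{1-1/(2\lambda)})$. If signals may be random and the number of actions is finite but unrestricted, then the possible pairs of stationary and oblivious exponents are exactly $(1,1)$ and the pairs $0\le p\le q<1$.

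## 1 Introduction

Lattimore (2022) characterised the regret exponent of a finite-action partial monitoring game in two cases: the standard regret with arbitrary outcomes, and the regret of Rustichini (1999) with finitely many outcomes. His lower bound uses an i.i.d. adversary, so in both cases the adversarial exponent can be found by solving a stochastic problem. The remaining case is Rustichini's regret with infinitely many outcomes. His argument does not reach it, because the benchmark need not be a minimum of finitely many linear functions.

The answer in this case is different. Write the stationary and adversarial rates informally as $n^{1-1/\lambda_\circ}$ and $n^{1-1/\lambda_\star}$. We prove that every game with $k$ actions satisfies
$$\lambda_\star\le 2\lambda_\circ+k .$$
No assumption is made on the outcomes or signals, so a polynomial rate against stationary adversaries always gives a polynomial rate against oblivious ones. Conversely, for $k\ge14$ and $\lambda\ge2$ we construct games with $\lambda_\circ\le\lambda$ and $\lambda_\star\ge\max\{2\lambda,k/6\}$. The coefficient 2 is therefore optimal, and so is the linear dependence on $k$. In particular, no quantity that bounds the stationary regret from below can determine the adversarial exponent of all games.

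**Setting.** A game consists of an outcome set $\mathcal Z$, a loss $\mathcal L:[k]\times\mathcal Z\to[0,1]$ and a signal function $\mathcal S:[k]\times\mathcal Z\to\Sigma$, with $k\ge2$. Let $\mathcal K$ be the set of finitely supported distributions on $\mathcal Z$, and let $\Delta_k$ be the simplex of policies. We extend $\mathcal L$ bilinearly and write $\mathcal S(a,x)$ for the law of $\mathcal S(a,z)$ when $z\sim x$. Define
$$\mathcal V(\pi,x)=\sup\{\mathcal L(\pi,x'):\mathcal S(a,x')=\mathcal S(a,x)\text{ for all }a\},\qquad \mathcal V_\star(x)=\min_{\pi\in\Delta_k}\mathcal V(\pi,x),$$
and $\Delta(\pi,x)=\mathcal V(\pi,x)-\mathcal V_\star(x)\in[0,1]$.

The adversary fixes $x_1,\dots,x_n\in\mathcal K$ in advance, and outcomes $z_t\sim x_t$ are drawn independently. In round $t$ the learner chooses a policy $\pi_t$, samples $a_t\sim\pi_t$ and observes $\mathcal S(a_t,z_t)$. As in the analysis of Lattimore (2022), the regret is
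$$\mathfrak R_n=\mathbb E\Big[\sum_{t=1}^n\mathcal V(\pi_t,x_t)\Big]-n\,\mathcal V_\star\Big(\frac1n\sum_{t=1}^nx_t\Big).$$
Let $\mathfrak R_n^\star$ be its minimax value over all sequences and $\mathfrak R_n^\circ$ its minimax value over constant sequences. Define $\lambda_\circ,\lambda_\star\in[1,\infty]$ by
$$1-\frac1{\lambda_\circ}=\limsup_{n\to\infty}\frac{\log(1+\mathfrak R^\circ_n)}{\log n},\qquad 1-\frac1{\lambda_\star}=\limsup_{n\to\infty}\frac{\log(1+\mathfrak R^\star_n)}{\log n}.$$
These two limits are the stationary and adversarial exponents.

Rustichini's original model has *random signals*, meaning that $\mathcal S(a,z)$ is a finitely supported distribution from which the signal is drawn. Our upper bound holds in that model too. Our constructions use deterministic signals, except in Section 6.

**Related work.** Rustichini (1999) proved that his benchmark is attainable in finite games. Rates were obtained by Lugosi et al. (2008), Perchet (2011) and Mannor et al. (2014), and Kwon and Perchet (2017) reached the optimal worst-case rate $n^{2/3}$. These methods estimate the signal distributions, and their constants depend on the size of the game. Ours only simulates a stationary learner.

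For the standard regret, Foster et al. (2022) bound the adversarial regret by the decision-estimation coefficient of the convex hull of the model class. Foster et al. (2023) show that pairwise divergences cannot tightly characterise stochastic problems with hidden rewards. Our separation is of a different kind, since it compares two adversaries in one game whose set of environments is already convex.

Exploration in blocks appears in Lugosi et al. (2008). The reduction to Bayesian regret is standard, and is used for partial monitoring by Lattimore and Szepesvári (2019). Other borrowed tools are credited where they are used.

**Notation.** The Euclidean norm is $|\cdot|$. The symbols $C_k$ and $c_k$ denote positive constants that depend only on $k$ and may change between displays. The following is immediate from the definitions.

**Fact 1.** The maps $x\mapsto\mathcal V(\pi,x)$ and $\mathcal V_\star$ are concave and take values in $[0,1]$. The map $\pi\mapsto\mathcal V(\pi,x)$ is convex and $\frac12$-Lipschitz in $\|\cdot\|_1$.

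## 2 Main theorem and upper bound

**Theorem 2 (main theorem).**

(a) Every game with $k$ actions satisfies $\lambda_\circ\le\lambda_\star\le2\lambda_\circ+k$. This also holds with random signals.

(b) For every $k\ge14$ and $\lambda\in[2,\infty)$ there is a game with $k$ actions, countably many outcomes and deterministic signals for which $\lambda_\circ\le\lambda$ and $\lambda_\star\ge\max\{2\lambda,k/6\}$.

The two bounds are within a factor of 7, and their ratio tends to 1 as $\lambda\to\infty$ with $k$ fixed. Part (b) follows from Theorems 6 and 7. Part (a) follows from a statement that needs no growth condition.

**Theorem 3.** Let $Q\ge2$ and $N\ge1$ be integers with $\mathfrak R_N^\circ<N/Q$, and let $M=\lceil7k^3\log Q\rceil$. Then, with deterministic or random signals,
$$\mathfrak R_n^\star\le\frac{12kn}{Q}\qquad\text{for all }n\ge Q^kMN(2N+kQ).$$

**Proof (Theorem 2(a)).** The first inequality is clear. Suppose that $\mathfrak R_N^\circ\le CN^{1-1/\lambda}$ for all $N$. Then Theorem 3 applies with $N=\lceil(2CQ)^\lambda\rceil$, and its threshold on $n$ is $O(Q^{2\lambda+k}\log Q)$. Hence $\mathfrak R_n^\star=O\big(n(\log(n)/n)^{1/(2\lambda+k)}\big)$. If $\lambda_\circ$ is finite, let $\lambda$ decrease to $\lambda_\circ$. ∎

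The proof of Theorem 3 cannot rely on loss estimates, because a stationary learner need not produce any. Such a learner does recommend a policy for any mixture of past blocks. In a Bayesian problem this yields a policy that is good for all past blocks at once. We play that policy in the next block, and its loss there is certified later, when a nearby policy is recommended again.

**Proof (Theorem 3).** Put $\epsilon=1/Q$, $J=Q^k$ and $\ell=\lfloor n/J\rfloor\ge MN(2N+kQ)$.

*Step 1: Blocks.* Split the first $J\ell$ rounds into $J$ blocks of length $\ell$. In each block, independently, assign the triples $(a,r,i)\in[k]\times[M]\times[N]$ to distinct rounds uniformly at random. In the round assigned to $(a,r,i)$, play $a$ and record the signal. Let $D_j$ be the array of signals recorded in block $j$. In the other rounds of that block, play a policy $p_j(D_1,\dots,D_{j-1})$, to be chosen below. The law of the arrays does not depend on this choice.

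Let $\bar x_j$ be the average of $x_t$ over block $j$, and write $x_\alpha=\sum_j\alpha_j\bar x_j$ for $\alpha\in\Delta_J$. The concave function $\alpha\mapsto\mathcal V_\star(x_\alpha)$ has a supergradient at the uniform distribution. So there is a $c\in\mathbb R^J$ with $\langle c,\alpha\rangle\ge\mathcal V_\star(x_\alpha)$ for all $\alpha$, with equality when $\alpha$ is uniform. In particular $0\le c_j\le J$. The convex functions $f_j(\pi)=\mathcal V(\pi,\bar x_j)-c_j$ take values in $[-J,1]$ and satisfy
$$\sum_j\alpha_jf_j(\pi)\le\Delta(\pi,x_\alpha).\tag{1}$$
There are at most $\epsilon n$ exploration rounds, and fewer than $J\le\epsilon n$ rounds lie outside the blocks. By Fact 1,
$$\mathfrak R_n\le2\epsilon n+\ell\,\mathbb E\sum_{j=1}^Jf_j(p_j).\tag{2}$$

*Step 2: Simulation.* Fix a learner whose regret at horizon $N$ is at most $\epsilon N$ on every constant sequence. Let $\alpha$ be supported on $[j]$. Run this learner $M$ times as follows. When it asks for action $a$ in step $i$ of run $r$, draw $b\sim\alpha$ and give it the entry $(a,r,i)$ of $D_b$. Let $\hat\pi_r$ be the average of its policies in run $r$.

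Fix the adversary's sequence, and expose the round assigned to an entry only when that entry is used. Each step uses a new entry, whose round is uniform over at least $\ell-MN$ unexposed rounds of its block. The conditional law of the next signal is therefore at most $(1-MN/\ell)^{-1}\mathcal S(a,x_\alpha)$ pointwise.

Since $(1-MN/\ell)^N\ge\frac12$, the law of a run given the earlier runs is at most twice the law of an ideal run against $x_\alpha$. In an ideal run, $\mathbb E\Delta(\hat\pi_r,x_\alpha)\le\epsilon$ by convexity. Call a run *bad* if $\Delta(\hat\pi_r,x_\alpha)>8k\epsilon$. Each run is bad with conditional probability at most $1/(4k)$, so
$$\mathbb P(\text{at least }M/k\text{ runs are bad})\le e^{-M/k}\Big(1+\frac{e-1}{4k}\Big)^M\le e^{-M/(2k)}.$$

We combine the runs with a centrepoint (Rado, 1946). Any $k$ subsets of $[M]$ of size greater than $(1-1/k)M$ intersect. By Helly's theorem, some policy lies in $\operatorname{conv}\{\hat\pi_r:r\in I\}$ for every such subset $I$. Take the one of least norm. If fewer than $M/k$ runs are bad, it satisfies $\Delta(\cdot,x_\alpha)\le8k\epsilon$.

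Let $O_\alpha$ be the expectation of this policy over the randomness of the simulation. It is a function of $D_1,\dots,D_j$, and by Jensen's inequality every sequence satisfies
$$\mathbb E\big(\Delta(O_\alpha,x_\alpha)-8k\epsilon\big)_+\le e^{-M/(2k)}.\tag{3}$$

*Step 3: Minimax duality.* The set of all choices of the functions $(p_j)$ is convex, and compact in the product topology. For a fixed sequence the arrays take finitely many values, so $\mathbb E\sum_jf_j(p_j)$ is convex and continuous on this set. By Sion's minimax theorem it suffices to bound this expectation when the sequence is drawn from a known, finitely supported prior. Fix such a prior, and let
$$\mathcal F_j=\sigma(D_1,\dots,D_j),\qquad F_{j,i}(\pi)=\mathbb E[f_i(\pi)\mid\mathcal F_j],\qquad \xi_j=\min_\pi\max_{i\le j}F_{j,i}(\pi).$$

*Step 4: A policy that fits every past block.* By Helly's theorem, $\xi_j$ is unchanged when the maximum is restricted to a suitable set of at most $k$ indices. By the minimax theorem there is then an $\mathcal F_j$-measurable $\alpha$, with at most $k$ nonzero entries, such that $\xi_j=\min_\pi\sum_i\alpha_iF_{j,i}(\pi)$.

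Let $\mathcal W_j$ be the set of distributions on $[j]$ with at most $k$ nonzero entries, all multiples of $1/(JQ)$. Its size is at most $(J(JQ+1))^k\le Q^{3k^2}$. Round $\alpha$ to some $\alpha'\in\mathcal W_j$ with $\|\alpha-\alpha'\|_1\le k/(JQ)$. By (1),
$$\xi_j\le k\epsilon+\sum_i\alpha'_iF_{j,i}(O_{\alpha'})\le9k\epsilon+\sum_{\beta\in\mathcal W_j}\mathbb E\big[(\Delta(O_\beta,x_\beta)-8k\epsilon)_+\mid\mathcal F_j\big].$$
By (3) and the choice of $M$, we get $\mathbb E(\xi_j)_+\le(9k+1)\epsilon$.

*Step 5: Waiting for a return.* Let $y_j$ attain the minimum defining $\xi_j$, let $y_0$ be arbitrary, and put $p_j=y_{j-1}$. Partition $\Delta_k$ into at most $Q^{k-1}$ cells by a grid of width $\epsilon$ in the first $k-1$ coordinates. Every $F_{j,i}$ varies by at most $k\epsilon$ on a cell.

Let $\tau_j$ be the first $i\in\{j,\dots,J\}$ for which $y_i$ lies in the cell of $y_{j-1}$, and let $\tau_j=\infty$ if there is none. The event $\{\tau_j=i\}$ belongs to $\mathcal F_i$, so
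$$\mathbb E[\mathbf 1_{\tau_j=i}f_j(p_j)]=\mathbb E[\mathbf 1_{\tau_j=i}F_{i,j}(y_{j-1})]\le\mathbb E[\mathbf 1_{\tau_j=i}(\xi_i+k\epsilon)].$$
For each $i$, at most one $j$ has $\tau_j=i$. At most $Q^{k-1}=\epsilon J$ indices have $\tau_j=\infty$, and $f_j\le1$. Therefore $\mathbb E\sum_jf_j(p_j)\le(10k+2)\epsilon J$. By (2), $\mathfrak R_n^\star\le(10k+4)\epsilon n\le12k\epsilon n$. ∎

## 3 Lower bounds

Both lower bounds use one construction, which hides a sequence of losses from a learner that sees one signal per round. The difficulty is that the stationary adversary may mix outcomes arbitrarily, and every such mixture must remain easy. Assume from now on that $k\ge14$.

**Scenarios.** A *scenario* of length $n$ consists of vectors $g_1,\dots,g_n\in[-1,1]^k$ and labels $v_1,\dots,v_n$ with two properties:

- The label $v_t$ determines $n$, $t$ and all earlier labels.
- Some policy $\pi$ has $\langle g_t,\pi\rangle\le0$ for all $t$.

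For each sufficiently large $n$, let $\Omega_n$ be a finite set of scenarios of length $n$. A prior on $\Omega_n$ is *balanced* if $\mathbb E[g_t\mid v_{t-1}]$ has equal coordinates for every $t$, where $v_0$ is constant.

**Keys and symbols.** We use the replicated secret sharing of Ito et al. (1987). Identify $\Omega_n$ with a cyclic group. A *key* is a table $w:\{0,1\}^n\to\Omega_n$. Its scenario is the sum of its entries, and we write $g_t(w)$ and $v_t(w)$ accordingly. For $e\in\{0,1\}$, define a *symbol* of type $e$ and time $t$ by
$$s_e(w,t)=\big(e,\ v_t(w),\ w|_{\{c:\,c_t=e\}}\big).$$
The symbols of this form are called *$w$-true*. The two symbols $s_0(w,t)$ and $s_1(w,t)$ contain the whole table, so
$$s_0(w,t)\text{ and }s_1(w,t)\text{ are both }w'\text{-true only if }w'=w.\tag{4}$$

**The game.** A *word* is a list of seven pairs of symbols. Each pair has a left symbol of type 0 and a right symbol of type 1, whose times we denote by $l$ and $r$. A pair is $w$-true if both its symbols are. The first three pairs are *rigid*, meaning that $l=r$ is required. The other four are *flexible*.

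- A word is *tame* if all its symbols are $w$-true for some key $w$. Otherwise it is *wild*.
- Every wild word is admitted. A tame word is admitted only if $l\ge r$ in every pair.
- A tame word is *flat* if $l=r$ in every pair.
- The *loop* $(w,t)$ is the flat word whose seven pairs all equal $(s_0(w,t),s_1(w,t))$.

There is one outcome for each admitted word. Its loss under every action is $1/3$ if the word is flat and $1$ otherwise. Each loop $(w,t)$ has a second outcome, with loss vector $(\mathbf 1+g_t(w))/3$. Action $a\le14$ reveals the $a$th symbol of the word, and the other actions reveal the first symbol.

**Lemma 4.** Under any balanced prior on $\Omega_n$, $\ \mathfrak R_n^\star\ge\frac13\sum_{t=1}^n\mathbb E[g_t(1)]$.

**Proof.** Draw a scenario from the prior and a uniformly random key $w$ for it. In round $t$, play the second outcome of the loop $(w,t)$.

Consider any distribution with the same signal laws as the average outcome $\bar x$. It uses only $w$-true symbols, so its words are tame and have $l\ge r$ in every pair. Both $l$ and $r$ are uniform on $[n]$, which forces its words to be flat. The definition of a scenario now gives $\mathcal V_\star(\bar x)\le1/3$.

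Whichever types $e_1,\dots,e_{t-1}$ the learner observes, some entry of the table remains unseen, namely any $c$ with $c_s\ne e_s$ for all $s<t$. Given the scenario, the entries in any proper subset of the table are independent and uniform. Hence the likelihood of a history depends on the scenario only through $v_{t-1}$. Since the prior is balanced, $\mathbb E\langle g_t,\pi_t\rangle=\mathbb E[g_t(1)]$. The claim follows because $\mathcal V\ge\mathcal L$. ∎

We next describe the worst distribution compatible with given signal laws. A finitely supported distribution $y$ on admitted words is *reduced* if the following hold for every loop $(w,t)$ in its support and every word in its support.

- **(R1)** At most one pair of the word is not $w$-true.
- **(R2)** If the word is wild, each of its $w$-true flexible pairs has $l\le t\le r$.
- **(R3)** If the word is tame, none of its pairs has $r<t<l$.

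By (R1), all loops in the support have the same key, which we call the key of $y$. Also, each word has a $w$-true rigid pair. By (4), a word is therefore wild exactly when it has a pair that is not $w$-true. We write $y(w,t)$ for the mass of the loop $(w,t)$.

**Lemma 5.** For every $\pi$ and $x$ there is a reduced $y$ with the signal laws of $x$ such that
$$\Delta(\pi,x)\le\frac13\sum_{(w,t)}y(w,t)\,\langle g_t(w),\pi\rangle_+.$$

**Proof.** Give a word the value 2 if it is not flat, the value $\langle g_t(w),\pi\rangle_+\le1$ if it is the loop $(w,t)$, and the value 0 otherwise. Let $y$ maximise the expected value among distributions with the signal laws of $x$. This is a finite linear program with optimum $3\mathcal V(\pi,x)-1$. Moreover, $3\mathcal V_\star(x)-1$ is at least twice the mass that $y$ gives to words that are not flat. This proves the inequality.

It remains to show that $y$ is reduced. Suppose a word violates a condition for the loop $(w,t)$. We exchange symbols, in matching positions, between equal small masses of that word and the loop. This preserves the signal laws.

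If (R1) fails, exchange one of the offending pairs. Both new words contain the pair $(s_0(w,t),s_1(w,t))$ and a symbol that is not $w$-true, so both are wild by (4). Their total value rises from at most 3 to 4. Hence (R1) holds.

If (R2) fails, exchange the left symbol of the offending pair when $l>t$, and otherwise exchange its right symbol. The wild word stays wild. The loop becomes an admitted word that is not flat.

If (R3) fails, exchange the left symbol of the offending pair. The new pairs have times $(l,t)$ and $(t,r)$, so both words are admitted and neither is flat.

Each exchange increases the value, which contradicts optimality. ∎

## 4 The factor two

The first separation is a birthday effect. A stationary learner samples rounds with replacement, and so sees both symbols of some round after about $\sqrt n$ observations.

**Theorem 6.** For $k\ge14$ and $\lambda\ge2$ there is a game with deterministic signals such that, for all $N\ge2$ and $n\ge1$,
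$$\mathfrak R^\circ_N\le C_k\big(N^{1-1/\lambda}+\sqrt{N\log N}\big)\qquad\text{and}\qquad\mathfrak R_n^\star\ge \frac{n^{1-1/(2\lambda)}}{6k}.$$

**Proof.** Let $\vartheta_n=n^{-1/(2\lambda)}$. For each $n\ge1$, the set $\Omega_n$ has two scenarios, with labels $v_t=(n,t)$ and
$$\langle g_t^\pm,\pi\rangle=\frac{\vartheta_n}2\Big(\frac1k\pm(\pi(1)-\pi(2))\Big).$$
The policies $\pi^\pm=\mathbf 1/k\mp(e_1-e_2)/(2k)$ satisfy $\langle g_t^\pm,\pi^\pm\rangle=0$ and give every action probability at least $1/(2k)$. The uniform prior is balanced, so Lemma 4 gives the lower bound.

*Step 1: Verifying a key.* Fix a stationary environment $x$. If no reduced $y$ with the signal laws of $x$ contains a loop, then every policy has zero regret. Otherwise take such a $y$ with the largest total loop mass $\mu$. Let $w$ be its key and $n$ the length of its scenario.

Define the score of a key $w'$ to be $\sum_{a\le14}\mathcal S(a,x)(\{w'\text{-true symbols}\})$. For $w'\ne w$, compare the contributions of one pair to the scores of $w$ and $w'$. A $w$-true rigid pair favours $w$ by at least 1, by (4). A $w$-true flexible pair favours $w$ by at least 0, and any other pair by at least $-2$. By (R1), no word favours $w'$, and each loop favours $w$ by at least 1.

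So the score of $w$ exceeds every other score by at least $\mu$. The same argument shows that every reduced distribution with these signal laws and at least one loop has key $w$. By Lemma 5, each round costs at most $\vartheta_n\mu$, and the policy $\pi^\pm$ belonging to $w$ costs nothing.

*Step 2: The learner.* The learner lists every key obtained by combining two symbols of different types and equal times that it saw in odd rounds. It estimates scores from the even rounds. It plays the policy belonging to the listed key with the best estimated score, or $\pi^+$ if the list is empty.

The times with $y(w,t)\ge\mu/(2n)$ carry loop mass at least $\mu/2$. Consider the set of times $t$ at which $s_0(w,t)$ has been seen in an odd round. While this set has loop mass below $\mu/(4\sqrt n)$, each odd round adds a new time of mass at least $\mu/(2n)$ with probability at least $\mu/(8k)$. At most $\sqrt n$ such additions are needed. After that, each odd round supplies a matching symbol of type 1 with probability at least $\mu/(8k\sqrt n)$.

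Thus $w$ is listed after at most $32k\sqrt n/\mu$ rounds in expectation. The regret until then is at most
$$32k\,\vartheta_n\min\{N,\sqrt n\}\le32kN^{1-1/\lambda}.$$

Now draw the signals of each action in advance, separately for odd and even rounds. The odd signals determine at most $N^2$ possible keys, independently of the even signals. By the Chernoff and Hoeffding bounds, with probability at least $1-1/N$ all estimated scores in every round $i$ are accurate to within $C_k\sqrt{\log(N)/i}$. On this event, once $w$ is listed, a wrong choice in round $i$ implies $\mu\le2C_k\sqrt{\log(N)/i}$. Summing over $i$ completes the proof. ∎

## 5 The dependence on the number of actions

**Theorem 7.** For $k\ge14$ there is a game with deterministic signals such that
$$\mathfrak R_N^\circ\le C_k\sqrt{N\log N}\ \text{ for all }N\ge2\qquad\text{and}\qquad\mathfrak R_n^\star\ge n^{1-6/k-o(1)}.$$

Here the stationary learner cannot afford to decode the key, and must rely on the labels. Call a collection of scenarios *guided* if each label $v$ specifies a policy $\pi(v)$, with all coordinates at least $1/(2k)$, such that every scenario satisfies
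$$\langle g_s,\pi(v_t)\rangle\le0\qquad\text{for all }s\le t.$$

**Lemma 8.** If the scenarios are guided, then $\mathfrak R_N^\circ\le C_k\sqrt{N\log N}$ for all $N\ge2$.

**Proof.** The *path* of a key is the set of labels of its scenario. Let $\mathcal A$ consist of three kinds of sets of symbols: singletons, the symbols with time at least $t$, and the symbols whose label is on a given path. Each of the three classes has VC dimension at most one. Call two distributions on words *$\gamma$-close* if, in each of the 14 positions, their marginals differ by at most $\gamma$ on every set in $\mathcal A$.

*Step 1: Close distributions have compatible paths.* Let $y$ and $y'$ be reduced and $\gamma$-close, with keys $w$ and $w'$. Call a label *off* if it is not on the path of $w$. Let $\epsilon$ be the mass that $y'$ gives to loops with off labels. We claim that $\epsilon\le\frac52\gamma$.

Assume $\epsilon>0$, so that $w\ne w'$. Let $\eta$ and $\eta'$ be the masses of wild words under $y$ and $y'$.

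Count the right symbols of flexible pairs that have off labels. Under $y$ the expected count is at most $\eta$, by (R1). Under $y'$, an off loop contributes four. A wild word contributes at least three, because by (R2) its $w'$-true right symbols in flexible pairs are no earlier than an off loop. Hence
$$4\epsilon+3\eta'\le\eta+4\gamma.\tag{5}$$

Next take a loop $(w,t)$ of $y$. By (4), one of its two symbols is not $w'$-true. Fix such a symbol, and give each flexible pair the weight
$$\begin{cases}\mathbf 1_{r>t}-\mathbf 1_{l>t}+\mathbf 1\{\text{right symbol is }s_1(w,t)\}&\text{if the fixed symbol is }s_1(w,t),\\[2pt] \mathbf 1_{r\ge t}-\mathbf 1_{l\ge t}+\mathbf 1\{\text{left symbol is }s_0(w,t)\}&\text{if the fixed symbol is }s_0(w,t).\end{cases}$$
The weight lies in $[-1,1]$, and for a $w$-true pair it equals $\mathbf 1_{r\ge t}-\mathbf 1_{l>t}$.

Under $y$, a tame word has total weight at least 0 by (R3). A wild word has total weight at least $3-1=2$ by (R2). Under $y'$, a tame word has total weight at most 0, since it has $l\ge r$ and does not contain the fixed symbol. A wild word has total weight at most 4. The total weight is a signed sum of twelve indicators of sets in $\mathcal A$, so
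$$2\eta\le4\eta'+12\gamma.$$
Together with (5), this gives $4\epsilon\le10\gamma$.

*Step 2: The learner.* The learner only plays policies that give each action probability at least $1/(2k)$. Let $\gamma_i=C_k\sqrt{\log(N)/i}$. By the Chernoff and Vapnik–Chervonenkis inequalities, with probability at least $1-1/N$ the empirical signal laws before every round $i$ are accurate to within $\gamma_i/2$ on $\mathcal A$.

Let $\mathcal Y_i$ be the set of reduced distributions that agree with the empirical laws to this accuracy and have loop mass greater than $3\gamma_i$. For $y\in\mathcal Y_i$, let $\tau(y)$ be the largest time such that the loops at times $\ge\tau(y)$ have mass greater than $3\gamma_i$. Let $v(y)$ be the label of the key of $y$ at that time.

By Step 1, $v(y')$ is on the path of the key of $y$ for all $y,y'\in\mathcal Y_i$. In particular $\tau$ is bounded on $\mathcal Y_i$. The learner plays $\pi(v(y'))$ for a $y'$ that maximises $\tau$, or the uniform policy if $\mathcal Y_i$ is empty.

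For every $y\in\mathcal Y_i$ with key $w$, this policy satisfies $\langle g_s(w),\pi\rangle\le0$ for all $s\le\tau(y)$. The later loops of $y$ have mass at most $3\gamma_i$. On the accuracy event, the distribution supplied by Lemma 5 either belongs to $\mathcal Y_i$ or has loop mass at most $3\gamma_i$. In both cases the regret in round $i$ is at most $\gamma_i$. Summing over $i$ proves the lemma. ∎

It remains to build guided scenarios that are hard to predict. The idea is to move through a hierarchy of small paraboloids, each curved in one of $m$ coordinates. Every visited point offers $m$ affine constraints with a positive average, so no policy satisfies them all. Each level of the hierarchy can invalidate only one of them.

**Geometry.** Let $m=\lfloor k/2\rfloor$ and $d=k-m$. Let $B\ge2$ be an integer and $H$ a positive multiple of $m$, and put
$$b=B^d,\qquad\kappa=\frac1{B\sqrt d},\qquad\rho=\frac\kappa{24m},\qquad u=\frac{\kappa^2\rho^{2H}}{4m}.$$
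A cubic grid gives points $\theta_0,\dots,\theta_{b-1}$ in the unit ball of $\mathbb R^d$ with mutual distances at least $\kappa$. For an *address* $i\in\{0,\dots,b-1\}^H$, let $P_j(i)=\sum_{h=1}^j\rho^h\theta_{i_h}$. For $j\in[H]$ and a *colour* $a\in\mathbb Z/m\mathbb Z$, define affine functions of $\xi\in\mathbb R^d$ by
$$\phi_{i,j}(\xi)=|\xi-P_{j-1}(i)|^2-|\xi-P_j(i)|^2,\qquad T_{i,a}(\xi)=\sum_{j=1}^H\Big(\mathbf 1_{j\equiv a}-\frac1m\Big)\phi_{i,j}(\xi).$$
The space $E=\{(\xi,\zeta)\in\mathbb R^d\times\mathbb R^m:\sum_a\zeta_a=0\}$ has dimension $k-1$. On it, let
$$f_{i,a}(\xi,\zeta)=\zeta_a-T_{i,a}(\xi)+u,\qquad\text{so that}\qquad\frac1m\sum_af_{i,a}\equiv u.\tag{6}$$
For a colour $c$, let $Y(i,c)\in E$ be the point with
$$\xi=P_H(i),\qquad \zeta_a=T_{i,a}(\xi)-2u(\mathbf 1_{a=c}-1/m).$$

**Lemma 9.** We have $f_{i,c}(Y(i,c))\le0$. If $i$ and $i'$ first differ at level $h$, and $a\not\equiv h$, then $f_{i,a}(Y(i',c))\le0$ for every $c$.

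**Proof.** The first quantity is $u-2u(1-1/m)\le0$.

For the second, let $\xi=P_H(i')$, $R=|P_h(i)-P_h(i')|$ and $\delta=2\rho^{h+1}$. Then $R\ge\kappa\rho^h=12m\delta$ and $\sum_{j>h}\rho^j\le\delta$. Put $A_j=\phi_{i',j}(\xi)-\phi_{i,j}(\xi)$. We have $A_j=0$ for $j<h$, and
$$A_h=|\xi-P_h(i)|^2-|\xi-P_h(i')|^2\ge(R-\delta)^2-\delta^2\ge\tfrac34R^2.$$
For $j>h$ we use the identity
$$\phi_{i,j}(\xi)=\big\langle\rho^j\theta_{i_j},\,2\xi-P_j(i)-P_{j-1}(i)\big\rangle.\tag{7}$$
It gives $|\phi_{i,j}(\xi)|\le2\rho^j(R+2\delta)$ and $|\phi_{i',j}(\xi)|\le2\rho^j\delta$. Hence $\sum_{j>h}|A_j|\le\delta(2R+6\delta)\le R^2/(4m)$. Since $a\not\equiv h$,
$$T_{i',a}(\xi)-T_{i,a}(\xi)\le-\frac{3R^2}{4m}+\frac{R^2}{4m}\le-2u.$$
Therefore $f_{i,a}(Y(i',c))\le-2u+2u/m+u\le0$. ∎

**Proof (Theorem 7).**

*Step 1: Embedding in the simplex.* By (7), $\sum_j|\phi_{i,j}(\xi)|\le(1+|\xi|)/12$. So every $Y(i,c)$ satisfies $|\xi|\le1$ and $\|\zeta\|_\infty\le1$. Also $|f_{i,a}(\xi,\zeta)|\le\|\zeta\|_\infty+|\xi|+2$. These bounds do not depend on $B$ or $H$.

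Fix an affine bijection $\Phi$ from the affine hull of $\Delta_k$ to $E$ such that the image of the policies with all coordinates at least $1/(2k)$ contains $\{|\xi|\le1,\|\zeta\|_\infty\le1\}$. Fix $c_k>0$ with $c_k|f_{i,a}\circ\Phi|\le1$ on $\Delta_k$. We identify an affine function on $\Delta_k$ with its vector of values at the vertices.

*Step 2: A random counter.* For large $n$, take
$$H=m\big\lceil\sqrt{\log n}\big\rceil,\qquad\beta=(4n)^{-1/H},\qquad B=\big\lceil(\log^2(n)/\beta)^{1/d}\big\rceil.$$
Let $G_1,G_2,\dots$ be independent, with $\mathbb P(G_t\ge g)=\beta^g$ for integers $g\ge0$. Independently, let $c_1,c_2,\dots$ be independent uniform colours.

Start at the address $i^1=0$. To obtain $i^{t+1}$ from $i^t$, add one to digit $H-G_t$ and reset all later digits to zero. The counter halts instead if $G_t\ge H$ or if that digit already equals $b-1$. Round $t$ is *live* if $i^t$ is defined.

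The probability that some $t\le n$ has $G_t\ge H$ is at most $n\beta^H=1/4$. Digit $j$ overflows only if, from some starting time, the first $b$ values of $G$ that are at least $H-j$ all equal $H-j$. The total probability of an overflow is thus at most $nH(1-\beta)^b\le nHe^{-\log^2n}$. So for large $n$, all $n$ rounds are live with probability at least $1/2$.

*Step 3: The scenarios.* Let $\mathcal R_s=\{\max_{s\le r\le t}G_r:t\ge s\}$ be the set of record values from time $s$. Call a live round $s$ *active* if $H-j\notin\mathcal R_s$ for every level $j\in[H]$ with $j\equiv c_s$. Define
$$g_s=\begin{cases}c_k\,f_{i^s,c_s}\circ\Phi&\text{if }s\text{ is active},\\0&\text{otherwise}.\end{cases}$$
The label $v_t$ lists $n$, $t$ and the pairs $(i^s,c_s)$ for all live $s\le t$. Let $\pi(v_t)=\Phi^{-1}(Y(i^{t'},c_{t'}))$, where $t'$ is the last live round up to $t$. Only finitely many scenarios of length $n$ arise, and they form $\Omega_n$.

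These scenarios are guided. To see this, let $s\le t$ be active. If $s=t'$, use the first part of Lemma 9. If $s<t'$, then $i^s$ and $i^{t'}$ first differ at level $h=H-\max_{s\le r<t'}G_r$. Since $H-h\in\mathcal R_s$ and $s$ is active, $h\not\equiv c_s$, and the second part of Lemma 9 applies. Lemma 8 now gives the stationary bound.

*Step 4: The prior is balanced.* The events $\{g\notin\mathcal R_s\}$, for $g\ge0$, are independent and each has probability $\beta$. This is a classical property of records (Shorrock, 1972). Indeed, $g$ is a record exactly when the first value that is at least $g$ equals $g$. By induction on $g$, given which smaller integers are records, that first value is distributed as $G_1$ conditioned on $G_1\ge g$.

Each colour has $H/m$ levels. Hence, given $G_1,\dots,G_{s-1}$ and all the colours, a live round $s$ is active with probability $\beta^{H/m}=(4n)^{-1/m}$. Averaging over $c_s$ and using (6),
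$$\mathbb E[g_s\mid G_1,c_1,\dots,G_{s-1},c_{s-1}]=c_k\,u\,(4n)^{-1/m}\,\mathbf 1_{\{s\text{ is live}\}}\,\mathbf 1 .$$
The label $v_{s-1}$ is a function of the conditioning variables, so the prior is balanced. By Lemma 4,
$$\mathfrak R_n^\star\ge\frac{c_k}6\,n\,u\,(4n)^{-1/m}.$$
Finally, $\log(1/u)=(2H+2)\log B+O(H)\le(2/d+o(1))\log n$, and $2/d+1/m\le6/k$. ∎

## 6 All pairs of exponents with random signals

Random signals allow a simpler construction, in which both exponents can be prescribed exactly.

**Theorem 10.** A pair $(p,q)$ is the pair of stationary and adversarial exponents of a game with finitely many actions and random signals if and only if $0\le p\le q<1$ or $p=q=1$.

**Proof.** Necessity follows from Theorem 2(a).

*Step 1: Tags.* Take any collection of scenarios $\omega$, each with a number $\eta_\omega\in(0,1)$. For each $\omega$ and $t$, create two outcomes, with loss vectors $\mathbf 1/3$ and $(\mathbf 1+g_t(\omega))/3$. Under every action, both emit the *tag* $(\omega,t)$ with probability $\eta_\omega$, and the label $v_t(\omega)$ otherwise. For every finite mixture of these outcomes that involves at least two scenarios, add an outcome with the same signal law and loss $\mathbf 1$.

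The tag probabilities determine the weight $\alpha(\omega,t)$ of each pair in any $x\in\mathcal K$. If two scenarios have positive weight, then $\mathcal V(\cdot,x)\equiv1$. Otherwise
$$\mathcal V_\star(x)=\tfrac13,\qquad\Delta(\pi,x)=\tfrac13\sum_t\alpha(\omega,t)\langle g_t(\omega),\pi\rangle_+ .$$
Thus only sequences within a single scenario can give positive regret. This has two consequences.

- Multiplying all vectors $g_t$ by a factor in $(0,1]$ multiplies both minimax regrets by that factor.
- Suppose the collection is a union of families with disjoint labels. The first signal identifies the family, so each minimax regret at horizon $N$ is at least the supremum over families at horizon $N$, and at most one plus the supremum at horizon $N-1$.

*Step 2: Prescribing $p$.* For each $j\ge1$, take a family of two scenarios of length one with a common label. Let $\eta=1/(2j)$, and let $g_1$ be $j^{p-1}e_1$ or $j^{p-1}(\mathbf 1-e_1)$.

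A learner that waits for a tag has regret at most $j^{p-1}\min\{N,2j\}/3\le N^p$ against every sequence. At horizon $N=j$, no tag appears with probability at least $1/2$, so the stationary regret is at least $j^p/12$. The union of these families has both exponents equal to $p$. This includes the case $p=1$.

*Step 3: Prescribing $q<1$.* Choose $k\ge14$ with $1-6/k>q$. Give each family $\Omega_n$ of Section 5 the tag probability $n^{-2}$, and let $r_{n,N}$ be its minimax adversarial regret at horizon $N$. Waiting for a tag shows that $r_{n,N}\le n^2$. Within $n$ rounds a tag appears with probability at most $1/n$, so the balanced prior gives $r_{n,n}\ge n^{1-6/k-o(1)}-1$.

Therefore $s_n=\sup_Nr_{n,N}/N^q$ is finite and tends to infinity. Keep the families with $s_n\ge1$ and divide their vectors $g_t$ by $s_n$. Each then has adversarial regret at most $N^q$ for all $N$, and at least $N_n^q/2$ at some horizon $N_n$. Since $r_{n,N}\le N$, we have $N_n\ge s_n/2\to\infty$.

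Against a stationary adversary, play $\pi(v)$ for the label of largest time seen so far, reading a tag as its label. The regret in round $i$ is at most the probability that the $i$th sampled time exceeds all earlier ones, which is at most $1/i$. These families therefore have stationary regret at most $1+\log N$.

Their union with the families of Step 2 has exponents $(p,q)$. ∎

## 7 Discussion

**Finite games.** The proof of Theorem 7 also applies to a single family $\Omega_n$, which gives a finite game. Its stationary regret is at most $C_k\sqrt{N\log N}$ at every horizon $N\ge2$, while its adversarial regret at horizon $n$ is at least $n^{1-6/k-o(1)}$. So the equality of exponents proved by Lattimore (2022) has no finite-horizon version that is uniform in the number of outcomes.

**Other questions.** Theorem 2 places the best coefficient of $k$ between $1/6$ and $1$, and we have not determined it. We also do not know the smallest number of actions for which the two exponents can differ with deterministic signals. Theorem 3 uses obliviousness in its sampling argument and obtains its learner by minimax duality. An efficient reduction, and a reduction for adaptive adversaries, are left open.

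## References

D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.

D. J. Foster, D. P. Foster, N. Golowich and A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. arXiv:2305.00684, 2023.

M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. *AISTATS*, 2017.

T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

G. Lugosi, S. Mannor and G. Stoltz. Strategies for prediction under imperfect monitoring. *Mathematics of Operations Research*, 33(3), 2008.

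S. Mannor, V. Perchet and G. Stoltz. Set-valued approachability and online learning with partial monitoring. *Journal of Machine Learning Research*, 15, 2014.

V. Perchet. Internal regret with partial monitoring: Calibration-based optimal algorithms. *Journal of Machine Learning Research*, 12, 2011.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

A. Rustichini. Minimizing regret: The general case. *Games and Economic Behavior*, 29, 1999.

R. W. Shorrock. On record values and record times. *Journal of Applied Probability*, 9, 1972.
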